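# VC-Dimension of Multiway Decision Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multiway decision node tests one of $d$ discrete features and has one leaf for each value. Yıldız gave a formula for its VC-dimension and used it as the base case of a lower bound for $L$-ary trees. We show that the formula is only an upper bound: for every $L\ge3$, it is too large by one for infinitely many $d$. For ternary features, we find the exact VC-dimension for every $d$. For each fixed $L\ge3$, we prove that the least number of features needed to shatter $m$ instances is $2^{m-L+1}-\Theta\big(\binom{m}{\lfloor\theta_Lm\rfloor}\big)$, where $\theta_L<1/2$ comes from an extremal problem on random signed sums. Hence, for fixed $L$, the VC-dimension is $\lfloor\log_2(d+1)\rfloor+L-1$ for all $d$ outside a set of density zero, whose size we determine up to a constant factor. The leading term extends to features with different numbers of values, provided that these are all $o(\log d)$. A weaker lower bound on the number of features holds for unrestricted $L$. Finally, for large $L$, we give trees on which the published lower bound exceeds the true VC-dimension by almost one per bottom node.**

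***Index Terms*—VC-Dimension, Decision Trees, Discrete Features, Set Partitions, Anti-Concentration**

## I. Introduction

A learning algorithm must balance the fit of a model against its complexity. For two-class problems, a standard measure of complexity is the Vapnik-Chervonenkis (VC) dimension [1]. A hypothesis class *shatters* a sample if it can produce every labeling of that sample, and its VC-dimension is the size of the largest sample it shatters. Structural risk minimization selects among models by means of this number, so one would like to know it for the models in common use.

We study univariate decision trees with discrete features, as grown by ID3 [2]. A node that tests a feature with $L$ values has $L$ children. Most results on the VC-dimension of decision trees concern nodes with two children:

- Simon [3] found the VC-dimension of trees of bounded rank on binary features.
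- Yıldız [4] proved that a single node on $d$ binary features has VC-dimension $\lfloor\log(d+1)\rfloor+1$, and gave recursive lower bounds for larger trees. (Throughout, $\log$ has base 2.)
- Gey [5] and Leboeuf, LeBlanc and Marchand [6] found exact values for a single threshold split on continuous features. The latter authors also gave upper bounds for binary trees, including trees that split one category from the rest [7].

For multiway nodes, the only formula we know is Theorem 3 of [4]. It states that if feature $i$ has $L_i$ values, a single node has VC-dimension

$$\Big\lfloor\log\Big(\sum_{i=1}^d(2^{L_i-1}-1)+1\Big)\Big\rfloor+1. \tag{1}$$

The proof counts the available dichotomies, which correctly shows that (1) is an upper bound. The other direction is left to an analogy with binary features, and it is this direction that the algorithm LB-L-ary of [4] needs.

The analogy fails for the following reason. Almost all labelings of a large sample have two classes of nearly equal size. However, when a feature has few values, at most half of the labelings it produces are of this kind. This costs up to a factor of two in the number of features, or one instance in the VC-dimension. The problem is to decide when that instance is lost. In combinatorial terms, we ask how many partitions of an $m$-set into $L$ blocks are needed if every subset is to be a union of blocks of one of them.

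We proceed in four steps. First, we give a construction and show that it is asymptotically optimal when all $L_i$ are $o(\log d)$. Second, we solve the ternary case exactly. Third, for every fixed $L\ge 3$, we determine up to a constant factor how many features can be saved over the construction. Fourth, we prove bounds that hold for all $L$ and apply them to trees.

The paper is arranged as follows. Section II gives the general bounds, and Section III treats ternary features. We generalize to fixed $L$ in Section IV, to unrestricted $L$ in Section V, and to trees in Section VI. Section VII concludes.

## II. VC-Dimension of a Single Node with Discrete Features

Feature $i$ takes values in $\{1,\dots,L_i\}$, where $L_i\ge2$, and the class labels are $\pm1$. We index a sample by $[m]=\{1,\dots,m\}$. Feature $i$ partitions $[m]$ into at most $L_i$ *blocks*, and choosing a sample amounts to choosing these partitions.

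A feature *realizes* a labeling $y\in\{\pm1\}^m$ if $y$ is constant on each of its blocks. A single node shatters the sample exactly when every labeling is realized by some feature. A *dichotomy* is a pair $\{y,-y\}$, and its *size* is the size of its smaller class. It is *nontrivial* if this size is positive.

Let $V$ be the VC-dimension of a single node, and put

$$K=\sum_{i=1}^d2^{L_i-1}.$$

When all features have $L$ values, we write $V_L(d)$ for $V$. For $m\ge L$, let $f_L(m)$ be the least number of such features with which $m$ instances can be shattered. Thus $V_L(d)\ge m$ if and only if $d\ge f_L(m)$. In comparison, (1) is at least $m$ if and only if $d$ is at least

$$f^{\circ}_L(m)=\Big\lceil\frac{2^{m-1}-1}{2^{L-1}-1}\Big\rceil. \tag{2}$$

An *$s$-subcube* is a set of $2^s$ labelings obtained by fixing the labels of all but $s$ instances. One feature with $s+2$ values realizes a whole $s$-subcube: each free instance gets its own block, and the fixed instances are grouped by label. If all fixed labels agree, $s+1$ values suffice.

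*Theorem 1:* If $L_1\ge\dots\ge L_d$, then $V\ge\lfloor\log(K+2^{L_1-1})\rfloor$. In particular,

$$V_L(d)\ge\lfloor\log(d+1)\rfloor+L-1,\qquad f_L(m)\le2^{m-L+1}-1.$$

*Proof:* Let $m=\lfloor\log(K+2^{L_1-1})\rfloor$, so that $m\ge L_1$. It suffices to realize the labelings with $y_m=+1$. Identify them with the integers $0,\dots,2^{m-1}-1$ by reading $+1$ as the binary digit 0 and $-1$ as the digit 1.

Starting at 0, lay down consecutive intervals of lengths $2^{L_1-1},2^{L_2-2},\dots,2^{L_d-2}$ until these integers are covered. This is possible because the lengths sum to $(K+2^{L_1-1})/2\ge2^{m-1}$. The lengths are nonincreasing powers of two dividing $2^{m-1}$. Hence each interval starts at a multiple of its length and is a subcube. In the first interval, all fixed labels are $+1$. Therefore feature $i$ can realize the $i$th interval. ■

Since (1) is at most $\lfloor\log K\rfloor+1$, the VC-dimension is either $\lfloor\log K\rfloor$ or $\lfloor\log K\rfloor+1$. To decide between these values, we use Theorem 1.3 of Dvořák and Klein [8]. For real numbers $a_j$, not all zero, and independent uniform signs $\varepsilon_j$, it gives

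$$\Pr\Big[\,\Big|\sum_j\varepsilon_ja_j\Big|>0.35\Big(\sum_ja_j^2\Big)^{1/2}\Big]\ge\frac12. \tag{3}$$

*Theorem 2:* If all $L_i\le L$ and a single node shatters $m$ instances, then

$$K\ge2^m\big(1-2e^{-m/(17L)}\big).$$

Consequently, if $d\to\infty$ and $L=o(\log d)$, then $\lfloor\log K\rfloor\le V\le\log K+o(1)$.

*Proof:* Call $y$ balanced if $|\sum_uy_u|\le0.35\,m/\sqrt L$. The block sizes $a_j$ of a feature satisfy $\sum_ja_j^2\ge m^2/L$. By (3), feature $i$ realizes at most $2^{L_i-1}$ balanced labelings.

By Hoeffding's inequality, the fraction of labelings that are not balanced is at most $2e^{-0.35^2m/(2L)}\le2e^{-m/(17L)}$. This proves the inequality. For the consequence, apply it with $m=V\ge\lfloor\log K\rfloor\ge\log d$. ■

Theorem 1 is exact for binary features, where it agrees with [4]. Fig. 1 shows that it is not exact for ternary features. The next two sections determine how far it can be improved.

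$$\mathbf X=\begin{bmatrix}1&2&3&3&2\\2&1&2&3&3\\3&2&1&2&3\\3&3&2&1&2\\2&3&3&2&1\end{bmatrix}$$

Fig. 1. Five instances (rows) shattered with five ternary features (columns). Every singleton and every pair is a block. Theorem 1 would use seven features.

## III. Exact VC-Dimension with Ternary Features

We first reduce the construction of a sample to a choice of block sizes. A *triple* consists of three nonnegative integer entries with sum $m$.

We use the following *rounding principle*, which follows from the integrality of network flows. Suppose that every triple in a list distributes one unit among its entries, and that all the entries are divided into groups. Then one can select an entry with positive share in each triple so that the number selected from each group is the total share of that group, rounded up or down.

The next lemma is a form of Baranyai's theorem [9], and we include the flow proof of Brouwer and Schrijver [10]. Colbourn, Fan and Horsley [11] used a similar reduction for the related problem of packing partitions with distinct blocks.

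*Lemma 1:* Suppose that one positive entry is marked in each of $d$ triples, and that the list has

- at least $\binom{m-1}{j-1}$ marked entries equal to $j$, for each $1\le j<m/2$;
- at least $\binom{m-1}{j}$ unmarked entries equal to $j$, for each $1\le j\le m/2$.

Then $f_3(m)\le d$.

*Proof:* Regard the entries as capacities of blocks. Put instance $m$ in every marked block and reduce the capacity of that block by one. The capacities in each triple now sum to $n=m-1$. For each requirement in the statement, select exactly the required number of blocks and call them a *family*. A family whose blocks have capacity $r$ has $\binom nr$ members.

We insert instances $1,\dots,n$ in turn, placing each in one block of every triple without exceeding any capacity. After $\ell$ insertions, we maintain the following property. For every family of capacity $r$ and every $S\subseteq[\ell]$, exactly $\binom{n-\ell}{r-|S|}$ of its blocks have received precisely the set $S$. This holds for $\ell=0$.

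To insert instance $\ell+1$, give each block a share equal to its unused capacity divided by $n-\ell$. Group the blocks by family and by $S$, with one more group for the blocks in no family. The total share of the group belonging to a family and a set $S$ is the integer

$$\binom{n-\ell}{r-|S|}\frac{r-|S|}{n-\ell}=\binom{n-\ell-1}{r-|S|-1}.$$

Insert the instance in the blocks selected by the rounding principle. By Pascal's rule, the property is preserved.

At the end, every family of capacity $r$ has received every $r$-subset of $[n]$. Thus every nonempty subset of $[m]$ of size less than $m/2$ is a block, and so is every subset of size $m/2$ that avoids instance $m$. All dichotomies are therefore realized. ■

*Theorem 3:* The values of $f_3(m)$ at $m=6,8,10,12$ are $12,49,203,830$. For every other $m\ge3$, with $k=\lceil(m+2)/3\rceil$ and $g=3k-m\in\{2,3,4\}$,

$$f_3(m)=\bigg\lceil\frac12\bigg(2^{m-1}-1-\sum_{j=1}^{k-1}\binom mj\min\Big\{1,\frac{k-j}{g}\Big\}\bigg)\bigg\rceil. \tag{4}$$

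*Proof:* Let $n_j$ be the number of nontrivial dichotomies of size $j$. Thus $n_j=\binom mj$ for $1\le j<m/2$, $n_{m/2}=\frac12\binom m{m/2}$ for even $m$, and $n_j=0$ for $j\le0$.

*Lower bound.* A ternary feature realizes either at most one nontrivial dichotomy, or three whose sizes sum to at most $m$. Give a dichotomy of size $j$ the weight

$$w(j)=\frac12\max\Big\{0,\min\Big\{1,\,1-\frac{k-j}g\Big\}\Big\}.$$

Every weight is at most $1/2$. If a feature realizes three nontrivial dichotomies of positive weight, their total weight is at most $\frac32-\frac{3k-m}{2g}=1$. So every feature realizes weight at most 1, and

$$f_3(m)\ge W:=\sum_jn_jw(j).$$

The right side of (4) is $\lceil W\rceil$.

For $m=6,8,10,12$, use the weights $(j-1)/(m-3)$ instead. Again every feature realizes weight at most 1. The totals are $35/3$, $49$, $1419/7$ and $7469/9$, whose ceilings are the stated values.

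*Small samples.* Theorem 1 supplies the constructions for $m=3,4$, and Fig. 1 supplies that for $m=5$. For $m=6$, number the instances modulo 6 and take the shifts by $0,2,4$ of

$$1|03|245,\qquad0|35|124,\qquad1|02|345,$$

together with $01|23|45$, $12|34|50$ and $024|135$. These twelve partitions realize all 6 dichotomies of size one, all 15 of size two and all 10 of size three. For $m=8,10,12$, apply Lemma 1 to Table I.

TABLE I. Lists for Lemma 1. Stars indicate the marked entries.

| $m$ | Triples with multiplicities |
|---|---|
| 8 | $7(1,3^*,4)$, $21(1^*,3,4)$, $7(2^*,2,4)$, $14(2,3^*,3)$ |
| 10 | $33(1,4^*,5)$, $74(1^*,4,5)$, $9(2^*,3,5)$, $10(2,3^*,5)$, $26(2,4^*,4)$, $26(3^*,3,4)$, $25(3,3,4^*)$ |
| 12 | $185(1,5^*,6)$, $269(1^*,5,6)$, $8(2^*,4,6)$, $3(2^*,5,5)$, $56(2,5^*,5)$, $55(3^*,4,5)$, $76(3,4^*,5)$, $89(3,4,5^*)$, $89(4^*,4,4)$ |

*General construction.* Now let $m\ge7$ be odd, or let $m=2p\ge14$ be even. Then $k<m/2$. In the even case, $p-1\ge k$, with equality only for $m=14$.

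For each $1\le j\le m/2$, take $n_j$ tokens of size $j$ and weight $w(j)$. Call a token *small* if $j\le k-g=m-2k$, *large* if $j\ge k$, and *medium* otherwise. We arrange the tokens into triples in four steps.

1. Use the medium tokens as follows, adding tokens of size $k$ where indicated.
   - If $g=2$, form triples $(k-1,k-1,k)$ until at most one token of size $k-1$ remains.
   - If $g=3$, form $n_{k-2}$ triples $(k-2,k-1,k)$. Then form as many triples $(k-1,k-1,k-1)$ as possible.
   - If $g=4$, form $n_{k-3}$ triples $(k-3,k-1,k)$. Then form triples $(k-2,k-1,k-1)$ until at most one token of size $k-1$ remains. This is possible because $n_{k-1}=2n_{k-2}$. Finally, form triples $(k-2,k-2,k)$ until at most one token of size $k-2$ remains.
2. Join each small token, of size $a$, to large tokens of sizes $\lfloor(m-a)/2\rfloor$ and $\lceil(m-a)/2\rceil$.
3. If $m=2p$, join each remaining token of size $p$ to a token of size $p-1$, and add an entry 1. Steps 2 and 3 then give $n_p$ triples $(1,p-1,p)$ in all.
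4. Pair the remaining tokens, pairing large tokens with each other for as long as possible. Add entries to complete each pair, and a possible last single token, to a triple.

We check that there are enough large tokens. Put $N=n_{k-1}$. Since $3(k-1)\le m+1$, we have $n_{j-1}\le n_j/2$ for $j\le k-1$. The demand for size $k$ in Steps 1 and 2 is at most

$$\begin{aligned}
N/2+2n_{k-2}+n_{k-3}&\le N+2n_{k-2}=n_k&&(g=2),\\
n_{k-2}+2n_{k-3}+n_{k-4}&\le9N/8\le N(2k-2)/k=n_k&&(g=3),\\
n_{k-3}+n_{k-2}/2+2n_{k-4}+n_{k-5}&\le N\le n_k&&(g=4).
\end{aligned}$$

For $k<j<m/2$, the demand comes from the small sizes $m-2j-1$, $m-2j$ and $m-2j+1$, all of which are at most $k-3$. It is therefore at most $4n_{k-3}\le N\le n_j$.

For even $m$, Step 2 needs $m\le n_p$ tokens of size $p$, and Step 3 increases the demand for size $p-1$. When $m=14$, the total demand for size $p-1$ is $364+91+182+1716\le3003=n_6$. When $m\ge16$, it is $n_p+2n_2+n_3$. This is at most $n_{p-1}$, because

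$$n_p=\frac{p+1}{2p}\,n_{p-1}\le\frac9{16}\,n_{p-1},\qquad2n_2+n_3\le2n_3\le\frac{n_6}7\le\frac{n_{p-1}}7.$$

Next we count the triples. The tokens in each triple from Steps 1–3 have total weight exactly 1, as does each pair of large tokens. At most one large token and two medium tokens are left over. One or two leftover tokens have total weight in $(0,1]$ and use one triple. Three have weight $\frac12+\frac13+\frac13$ or $\frac12+\frac38+\frac14$ and use two triples. Hence there are exactly $\lceil W\rceil$ triples.

It remains to mark them. Give each entry $j$ the share $j/m$, with one exception: for even $m$, give the entries of the $n_p$ triples $(1,p-1,p)$ the shares $\frac12+\frac1m$, $\frac{p-1}m$ and $0$. Regard an entry with share $x$ as marked in amount $x$ and unmarked in amount $1-x$.

These amounts meet the requirements of Lemma 1. For the sizes whose shares are all $j/m$, this holds because there are at least $\binom mj$ entries equal to $j$. For even $m$, size $p$ has unmarked amount at least $n_p=\binom{m-1}p$. Size 1 then has marked amount at least 1 and unmarked amount at least $n_p(\frac12-\frac1m)\ge m-1$.

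Apply the rounding principle with the entries grouped by size, and mark the selected entries. The requirements are integers, so they still hold. Lemma 1 completes the proof. ■

Table II compares the exact values with the two bounds. Formula (1) first fails at $d=11$, where it gives 6 although $V_3(11)=5$.

TABLE II. Number of ternary features for shattering $m$ instances.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| Counting bound (2) | 1 | 3 | 5 | 11 | 21 | 43 | 85 | 171 | 341 | 683 |
| Exact value | 1 | 3 | 5 | 12 | 23 | 49 | 97 | 203 | 403 | 830 |
| Theorem 1 | 1 | 3 | 7 | 15 | 31 | 63 | 127 | 255 | 511 | 1023 |

## IV. Generalization to L-ary Features

In (4), the saving over Theorem 1 is governed by the dichotomies of size about $m/3$. We now identify the corresponding size for every $L$.

Let $t_L$ be the least $t$ for which there are weights $a_1,\dots,a_L\ge0$ with sum 1 such that

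$$\Big|\sum_j\varepsilon_ja_j\Big|\le t\quad\text{for more than half of the vectors }\varepsilon\in\{\pm1\}^L. \tag{5}$$

The minimum exists by compactness. Put $\theta_L=(1-t_L)/2$.

*Lemma 2:* The sequence $t_L$ is nonincreasing, and $0.35/\sqrt L\le t_L\le\sqrt{2/L}$. Moreover,

$$t_3=t_4=\tfrac13,\qquad t_5=t_6=\tfrac15,\qquad t_7=t_8=t_9=\tfrac17.$$

*Proof:* Appending a zero weight proves monotonicity. The lower bound follows from (3), and the upper bound follows from Chebyshev's inequality with equal weights. For $L=3,5,7$, equal weights satisfy (5) with $t=1/L$, the fractions being $6/8$, $20/32$ and $70/128$.

For the converse, we use the simplest form of the Littlewood-Offord argument [12]. Pair the sign vectors by flipping the sign of the largest weight. If (5) holds, both sums in some pair lie in $[-t,t]$, so every $a_j\le t$.

If also $t<1/(2r+1)$, a vector with at most $r$ signs of one kind has absolute sum at least $1-2rt>t$. For $(L,r)=(4,1),(6,2),(9,3)$, the other vectors make up only $6/16$, $20/64$ and $252/512$ of the total. This contradicts (5), and monotonicity gives the stated values. ■

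*Theorem 4:* For every fixed $L\ge3$, as $m\to\infty$,

$$f_L(m)=2^{m-L+1}-\Theta\bigg(\binom m{\lfloor\theta_Lm\rfloor}\bigg),$$

where the implied positive constants depend only on $L$.

*Proof:* By the definition of $t_L$, a feature realizes at most $2^{L-1}$ labelings with $|\sum_uy_u|<t_Lm$. Hence

$$2^{L-1}f_L(m)\ge2^m-2\sum_{j\le\theta_Lm}\binom mj.$$

Since $\theta_L<1/2$, the sum is within a constant factor of its last term. This proves the lower bound on $f_L(m)$.

For the upper bound, we combine subcubes with special features whose block sizes follow the optimal weights. The special features affect an exponentially small fraction of the labelings, so even a slight waste elsewhere would cancel the gain. We therefore arrange for the labelings left to the subcubes to split into subcubes exactly.

Put $s=L-2$ and fix weights $a_j$ attaining $t_L$. Let $G$ be the set of sign vectors with $\varepsilon_1=+1$ and $|\sum_j\varepsilon_ja_j|\le t_L$. Then $M=|G|>2^s$. No member of $G$ is constant, because $t_L<1$. We regard sign vectors as functions on $[L]$.

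*Auxiliary instances.* For each $\varepsilon\in G$, choose a spanning tree on $[L]$ in which exactly one edge joins vertices of opposite sign under $\varepsilon$. Take $s$ copies of this tree. There are $R=Ms$ copies in all. Create one instance for every edge of every copy, and let $Z$ be the set of these instances. Its size $z=R(L-1)$ depends only on $L$.

Name the two ends of each edge 0 and 1. For $b\in\{0,1\}^R$, define $\phi_b:Z\to[L]$ by sending each edge of copy $r$ to its end named $b_r$. For $\varepsilon\in G$, let

$$P_\varepsilon=\{\varepsilon\circ\phi_b:b\in\{0,1\}^R\}\subseteq\{\pm1\}^Z.$$

These sets have two properties.

- We have $|P_\varepsilon|=2^R$. Indeed, every copy is connected and $\varepsilon$ is not constant. So every copy $r$ has an edge whose ends have opposite signs, and the label of that edge determines $b_r$.
- The complement of $P_\varepsilon$ is a disjoint union of $s$-subcubes. Indeed, if $r$ is one of the $s$ copies belonging to $\varepsilon$, changing $b_r$ flips the label of one fixed instance and no other. Thus $P_\varepsilon$, and hence its complement, is invariant under flips of $s$ fixed instances.

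*The other instances.* Let $B$ consist of the remaining $n=m-z$ instances. For large $m$, choose positive integers $m_j=a_jm+O(1)$ with sum $n$. Consider the maps $\pi:B\to[L]$ that take each value $j$ exactly $m_j$ times. Each such map gives $M$ distinct dichotomies $\{\pm\varepsilon\circ\pi\}$ of $B$, one for each $\varepsilon\in G$. Let $\Pi$ be a maximal set of these maps for which all $M|\Pi|$ dichotomies are distinct.

For a uniformly random $\pi$ and a fixed $\varepsilon\in G$, the labeling $\varepsilon\circ\pi$ is uniform among those with a certain number of positive labels. This number lies between $\theta_Lm-O(1)$ and $(1-\theta_L)m+O(1)$. So the labeling is uniform on a set of size at least $Q$, where $Q=\Omega\big(\binom m{\lfloor\theta_Lm\rfloor}\big)$.

The probability that $\pi$ shares a dichotomy with a member of $\Pi$ is therefore at most $2M^2|\Pi|/Q$. By maximality, this probability is 1. Hence

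$$|\Pi|\ge Q/(2M^2).$$

*The features.* For every $\pi\in\Pi$ and $b\in\{0,1\}^R$, take the feature that equals $\pi$ on $B$ and $\phi_b$ on $Z$. These $2^R|\Pi|$ special features realize all labelings $(\varepsilon\circ\pi,u)$ with $\pi\in\Pi$, $\varepsilon\in G$ and $u\in P_\varepsilon$.

Choose a representative $x$ of each of the $2^{n-1}$ dichotomies of $B$, taking $x=\varepsilon\circ\pi$ for those given by $\Pi$. It suffices to realize $\{x\}\times\{\pm1\}^Z$ for every representative. If $x=\varepsilon\circ\pi$, the two properties show that the part outside $\{x\}\times P_\varepsilon$ splits into $2^{z-s}-2^{R-s}$ subcubes of dimension $s$. For any other $x$, we use $2^{z-s}$ such subcubes.

Each subcube needs one feature with $s+2=L$ values. The total number of features is

$$2^{n-1}2^{z-s}-M|\Pi|2^{R-s}+2^R|\Pi|=2^{m-L+1}-|\Pi|\,2^{R-s}(M-2^s).$$

Since $M>2^s$, the saving is at least $|\Pi|$, as required. ■

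Let $H(x)=-x\log x-(1-x)\log(1-x)$.

*Corollary 1:* Fix $L\ge3$. As $D\to\infty$, the equality

$$V_L(d)=\lfloor\log(d+1)\rfloor+L-1$$

fails for $\Theta\big(D^{H(\theta_L)}/\sqrt{\log D}\big)$ values $d\le D$. At those values, $V_L(d)$ is larger by one. In contrast, the fraction of $d\in(2^c,2^{c+1}]$ at which (1) fails tends to $1-1/(2^{L-1}-1)$ as $c\to\infty$.

*Proof:* The displayed equality fails exactly when $f_L(m)\le d<2^{m-L+1}-1$ for some $m$. By Theorem 4 and Stirling's formula, this interval has length $\Theta(2^{H(\theta_L)m}/\sqrt m)$. Summing over $m$ gives the count. The difference is at most one because $V\le\lfloor\log K\rfloor+1$.

For large $c$ and $m=L+c$, the values $d\in(2^c,2^{c+1}]$ at which (1) fails are those with $f^\circ_L(m)\le d<f_L(m)$. Here $f_L(m)=(2-o(1))2^c$, while

$$f^\circ_L(L+c)=2^c+\Big\lceil\frac{2^c-1}{2^{L-1}-1}\Big\rceil. \tag{6}$$

This gives the stated fraction. ■

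By Lemma 2, the exponent $H(\theta_L)$ is $H(1/3)\approx0.918$ for $L=3,4$. It is $H(2/5)\approx0.971$ for $L=5,6$, and $H(3/7)\approx0.985$ for $L=7,8,9$. In general, it is $1-\Theta(1/L)$.

## V. Generalization to Features with Many Values

When $L$ is close to $m$, most blocks are singletons and Theorem 2 says nothing. We show that (2) is still unattainable when $c=m-L$ is large, because the sets of labelings realized by different features must overlap.

Splitting a block can only add labelings, so we assume that every feature has exactly $L$ blocks. Feature $i$ then realizes a set $A_i$ of $2^{m-c}$ labelings. Its *support* is the union of its blocks of size at least two, and it *ties* a pair of instances if they share a block. The support has at most $2c$ members, and at least $c$ pairs are tied.

The next proof counts overlaps locally, in the spirit of van Wee's bound for covering codes [13].

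*Theorem 5:* For all $L\ge2$ and $c\ge1$,

$$f_L(L+c)\ge2^c\Big(1+\frac1{20c}\Big).$$

*Proof:* Suppose that $d=(1+\delta)2^c$ features shatter the sample. Let $F(y)\ge1$ be the number of features that realize $y$, and let $X=\{y:F(y)\ge2\}$. Since $\sum_y(F(y)-1)=\delta2^m$, we have

$$|X|\le\delta2^m,\qquad\sum_{y\in X}F(y)\le2\delta2^m.$$

For $u\ne v$, the sum $\sum_{y\in A_i}y_uy_v$ equals $2^{m-c}$ if feature $i$ ties $u$ and $v$, and equals zero otherwise. Therefore

$$\Sigma:=\sum_{u<v}\sum_yF(y)y_uy_v\ge dc\,2^{m-c}\ge c\,2^m.$$

For each pair $u<v$, divide the labelings into *squares* of four that agree outside $\{u,v\}$. A square disjoint from $X$ contributes zero to $\Sigma$, because $F=1$ on it. On any square, a feature whose support omits $u$ or $v$ also contributes zero.

Hence $\Sigma$ is at most the number of choices $(y,i,\{u,v\})$ such that $y\in A_i$, the support of feature $i$ contains $u$ and $v$, and the corresponding square through $y$ meets $X$.

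For $x\in X$, call an instance an *exit* of $x$ if flipping its label takes $x$ outside $X$. Fix two features that realize $x$. Every exit lies in one of their supports, so $x$ has at most $4c$ exits. When $y\notin X$, the feature $i$ is determined by $y$. We count the choices in three cases.

- If $y\in X$, there are at most $2\delta2^m\binom{2c}2\le4c^2\delta2^m$ choices.
- Suppose that $y\notin X$ but a neighboring corner $x$ of the square is in $X$. The choice is determined by $x$, an exit of $x$, and a member of the support of feature $i$. This gives at most $8c^2|X|$ choices.
- Otherwise, only the opposite corner $x$ is in $X$, and both $u$ and $v$ are exits of $x$. This gives at most $\binom{4c}2|X|\le8c^2|X|$ choices.

Thus $c\,2^m\le20c^2\delta2^m$, which proves the theorem. ■

*Corollary 2:* There is an absolute constant $c_0$ such that, for all $L\ge3$ and $c\ge c_0$, formula (1) exceeds $V_L(d)$ for at least $2^c/(21c)$ values $d\in(2^c,2^{c+1}]$.

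*Proof:* It suffices to bound $f_L(L+c)-f_L^\circ(L+c)$ from below. If $L\le c/100$, Theorem 2 gives $f_L(L+c)\ge1.9\cdot2^c$, whereas (6) is at most $\frac43\,2^c+1$. If $L>c/100$, then (6) is at most $2^c+2^{0.99c+2}+1$, and we apply Theorem 5. ■

There is also a small counterexample common to all $L\ge4$. Its proof starts from the classical description of the smallest covers of a vector space by subspaces (see [14]), which we rederive.

*Theorem 6:* For all $L\ge2$ and $c\ge3$, we have $f_L(L+c)>2^c+1$. In particular, $V_L(9)=L+2$, whereas (1) gives $L+3$ for every $L\ge4$.

*Proof:* Identify the labelings with $\mathbb F_2^m$, so that each $A_i$ is a subspace of codimension $c$. Suppose that $2^c+1$ of these subspaces cover the space. For every $i$, under the uniform distribution,

$$1-2^{-c}\le\sum_{j\ne i}\Pr[A_j\setminus A_i]\le2^c(2^{-c}-2^{-2c})=1-2^{-c}.$$

Equality holds throughout. So every $A_i\cap A_j$ with $i\ne j$ has codimension $2c$, and a labeling outside $A_i$ lies in exactly one $A_j$. A labeling in two of the subspaces therefore lies in all of them.

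It follows that all pairwise intersections coincide. This common subspace consists of the labelings that are constant on the blocks of a partition with $m-2c$ blocks. That partition ties at most $\binom{2c+1}2$ pairs, among them every pair tied by a feature.

No pair is tied by two features, since their intersection would then have codimension less than $2c$. Hence $c(2^c+1)\le c(2c+1)$, which is false for $c\ge3$. Taking $c=3$ and using Theorem 1 gives $V_L(9)=L+2$. ■

## VI. Generalization to L-ary Decision Trees

Suppose that all features have $L$ values. As in [4], the hypothesis class consists of the trees with a fixed structure, and no feature is tested twice on a path. A *bottom node* is a node whose children are all leaves.

Theorem 4 of [4] states that the VC-dimension of a tree on $d$ features is at least the sum of the VC-dimensions of the subtrees of its root on $d-1$ features. LB-L-ary applies this recursively, assigning the value 1 to a leaf and the value (1) to a bottom node.

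By Theorem 1, the algorithm becomes a valid lower bound if a bottom node with $r$ available features is instead assigned $\lfloor\log(r+1)\rfloor+L-1$. This lowers the output by at most one per bottom node. One might hope that the freedom to choose the features of the upper nodes makes the change unnecessary. The next theorem shows that, for large $L$, nearly all of the change can be needed.

*Theorem 7:* Let $L\ge4$ and $h\ge2$. For the full $L$-ary tree of height $h$ on $d=h+8$ features, LB-L-ary returns $(L+3)L^{h-1}$. The VC-dimension of this tree lies between

$$(L+2)L^{h-1}\qquad\text{and}\qquad\Big(L+2+\frac{1600}L\Big)L^{h-1}.$$

In particular, the output of LB-L-ary is not a lower bound when $L>1600$.

*Proof:* There are $L^{h-1}$ bottom nodes, each with nine available features. This gives the output of the algorithm. Theorem 6 and the recursion give the lower bound.

We claim that a bottom node receiving $L+2+q$ instances realizes at most a fraction $(1-2^{-9})^q$ of their labelings. This is trivial for $q\le0$. For $q\ge2$, counting gives the bound $9\cdot2^{-2-q}\le(3/4)^q$.

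For $q=1$, Theorem 6 provides a labeling that no feature realizes. For each feature, choose a tied pair that this labeling separates. Separating all nine pairs is a consistent system of nine affine equations over $\mathbb F_2$. At least a fraction $2^{-9}$ of the labelings satisfy it, and none of them is realized. This proves the claim.

Now suppose that the tree shatters $m$ instances. Fix the features of all nodes other than the bottom nodes. This fixes the instances that reach each bottom node. Multiplying the bounds of the claim, we see that the fraction of labelings realized is at most

$$\exp\big(-2^{-9}(m-(L+2)L^{h-1})\big).$$

The natural logarithm of the number of ways to fix the upper features is

$$\sum_{j=0}^{h-2}L^{h-2-j}\ln(10+j)\le L^{h-2}\sum_{j\ge0}4^{-j}\Big(\ln10+\frac j{10}\Big)<3.12\,L^{h-2}.$$

The fractions for these choices must sum to at least 1. Hence $m-(L+2)L^{h-1}\le512\cdot3.12\,L^{h-2}<1600\,L^{h-2}$. ■

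## VII. Conclusion

Counting dichotomies gives the exact VC-dimension of a binary node, but it can overestimate that of a multiway node by one. We found the exact value for ternary features. For every fixed $L$, we showed that the value is $\lfloor\log(d+1)\rfloor+L-1$ for almost all $d$, and that for $L\ge3$ the number of exceptions is governed by the constant $t_L$. We also showed that, for large $L$, the overestimate can accumulate over the bottom nodes of a tree.

We have not determined the leading constant for unrestricted $L$. The ratio $f_L(L+c)/2^c$ tends to 2 when $L=o(c)$, and it always lies between $1+1/(20c)$ and 2. Whether it tends to 2 uniformly in $L$ as $c\to\infty$ remains open.
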